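# Understanding the Cost of Fresh Noise in Score Distillation: An Exponential Barrier and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

Score distillation trains a generator by corrupting its outputs with fresh Gaussian noise and averaging a diffusion teacher's response. Noise-interpolated perturbations replace part of this noise with the generator's own input. We determine how much of it must be replaced. Consider sequences of length $L$ over $V$ tokens, and suppose that at least a fraction $\beta$ of each query's noise variance is fresh. We prove that the worst-case cost of learning the joint token law is $V^{\Theta(\beta L)}$, up to a factor polynomial in $L\log V$. Cost is the number of training rounds divided by the squared error allowed in each round. The lower bound holds with an exact teacher, an exact student score, unlimited generator capacity, and any adaptive noise schedule. At subexponential cost, distribution matching with independent noise, or with any fixed cap on noise reuse, can therefore miss almost all of the target's mass. Conversely, with nearly complete reuse, a teacher–student score-difference update takes a collapsed categorical generator to any token distribution in polynomially many rounds.

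## 1. Introduction

Score distillation is a standard way to turn a diffusion model into a one-step generator. Diff-Instruct (DI) and Distribution Matching Distillation (DMD) add noise to generated samples and follow the difference between teacher and student scores (Luo et al., 2023; Yin et al., 2024). The same teacher can sample essentially any distribution in polynomially many denoising steps (Chen et al., 2023). One might therefore expect that an accurate teacher, a large student, and a good noise schedule suffice for distillation.

Experiments on continuous diffusion language models (CDLMs) suggest otherwise. Jiang et al. (2026) observe that direct distillation collapses. Their remedy combines a teacher-trajectory warmup with *noise-interpolated perturbations* (NIP), which reuse some of the generator's input noise in the score query. They prove that reuse can create a first-order signal at a collapsed generator, and that a vanishing loss identifies the target. These results leave open whether reuse is necessary, how much is needed, and whether training reaches the target.

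We answer these questions in a population model of training. The obstacle is the average over fresh noise. One teacher evaluation can point to a particular sequence, but different noise draws point to different sequences. Their average can be almost independent of which sequences the language contains.

The paper makes three contributions.

- **An exponential barrier.** With fresh fraction $\beta$, every procedure needs cost $V^{\Omega(\beta L)}$, regardless of its noise schedule, optimizer, or generator capacity (Theorem 1).
- **A matching upper bound.** Cost $V^{O(\beta L)}\operatorname{poly}(L\log V)$ suffices for every language. This determines the order of $\beta$ at which distillation becomes efficient (Theorems 2 and 3).
- **Global convergence of distribution matching.** With polynomially small $\beta$, a score-difference update learns every language at polynomial cost while keeping the generator categorical (Theorem 4).

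## 2. Preliminaries

**Continuous diffusion language models** We use one-hot states, as in FLM (Lee et al., 2026). Let $V\ge2$, let $\mathcal X=\{e_1,\dots,e_V\}^L\subset\mathbb R^{L\times V}$, and let $\mathcal C$ be its convex hull. Unmarked norms and inner products use flattened Euclidean coordinates. For a target $X\sim P$ and a signal-to-noise ratio $\lambda\ge0$, let $p_\lambda$ be the density of $\sqrt\lambda X+Z$, where $Z$ is an independent standard Gaussian. The posterior, denoiser, and score are

$$
\pi_\lambda(x\mid y)\propto P(x)e^{\sqrt\lambda\,y\cdot x},\qquad m_\lambda(y)=\sum_x x\,\pi_\lambda(x\mid y),\qquad \nabla\log p_\lambda(y)=\sqrt\lambda\,m_\lambda(y)-y. \tag{1}
$$

We write $H(P)\le L\log V$ for Shannon entropy. The letter $C$ denotes universal constants.

**Score distillation** A generator maps a seed $\omega$ to an output $M(\omega)$. Let $U(\omega)$ be its Gaussian source noise. After division by the noise scale, the NIP query of Jiang et al. (2026) is

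$$
Y=\sqrt\lambda\,M+\kappa U+\sqrt{1-\kappa^2}\,\xi, \tag{2}
$$

where the fresh noise $\xi$ is standard Gaussian and independent of $\omega$. DI and DMD use $\kappa=0$. If $q$ is the density of $Y$, the gradient of $D_{\rm KL}(q\|p_\lambda)$ with respect to the function $M$ is

$$
\sqrt\lambda\;\mathbb E_\xi\big[\nabla\log q(Y)-\nabla\log p_\lambda(Y)\big]. \tag{3}
$$

Because the generator does not see $\xi$, its population update depends on the teacher only through such averages.

**Distillation procedures** We allow general averages of this form. The teacher's *reply* is its entire posterior together with its log-density:

$$
R_P(y,\lambda)=\big(\pi_\lambda(\cdot\mid y),\ \log p_\lambda(y)\big).
$$

The distance between replies $(\pi,l)$ and $(\pi',l')$ is $D_{\rm TV}(\pi,\pi')+|l-l'|$. The seed may contain arbitrarily many independent Gaussians.

**Definition 1.** A *round* specifies:

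- measurable functions $M(\omega)\in[0,1]^{L\times V}$, $U(\omega)$, $\lambda(\omega)\ge0$, and $\kappa(\omega)\in[0,1]$, with $U$ standard Gaussian conditionally on $(\lambda,\kappa)$;
- a rule $\Phi(\omega,\xi,R)$ that takes values in a Hilbert space and is $1$-Lipschitz in $R$.

Its *feedback*, assumed square integrable, is

$$
F(\omega)=\mathbb E_\xi\,\Phi\big(\omega,\xi,R_P(Y,\lambda)\big). \tag{4}
$$

A *valid answer* at tolerance $\tau\in(0,1]$ is a function $\widehat F$ with $\|\widehat F-F\|_{L^2(\omega)}\le\tau$. A *procedure* performs $n\ge1$ rounds, chooses each from the previous answers, and outputs a law $Q$ on $\mathcal X$. Its *cost* is $n/\tau^2$. It has *fresh fraction* $\beta\in(0,1]$ if every round satisfies

$$
1-\kappa^2\ge\beta\quad\text{whenever}\quad\lambda>\lambda_*:=\tfrac1{16}\log V. \tag{5}
$$

The procedure receives feedback for all seeds at once, and computation is free. In particular, it knows its own student score exactly. Condition (5) leaves high-noise queries unrestricted, so the student may begin as a copy of the teacher's high-noise denoiser, up to the tolerance.

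A $K$-Lipschitz rule is handled by dividing both the rule and the tolerance by $K$. The denoiser is $\sqrt{2L}$-Lipschitz in the reply, so the model includes (3), as well as its normalized versions with a positive floor. It also includes Lipschitz rules involving the teacher's Jacobian or density ratio, the quantities used by Zhou et al. (2024) and Xu et al. (2025).

We also consider *Gaussian gradient errors*. Here $\Phi$ takes values in $\mathbb R^p$, for any $p$, and the answer is $\mathbb E_\omega F+\tau G$ with an independent $G\sim\mathcal N(0,I_p)$. This describes training a network with slightly noisy population gradients.

## 3. Understanding the Cost of Fresh Noise

### 3.1. Averaged feedback loses the identity of sequences

Let $\nu$ be uniform on $\mathcal X$, let $N=\lceil V^{L/2}\rceil$, and draw a list $B=(B_1,\dots,B_N)$ independently from $\nu$. For $\eta\in(0,1)$, define

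$$
P_B=\eta\,\nu+\frac{1-\eta}{N}\sum_{j=1}^N\delta_{B_j}. \tag{6}
$$

The listed sequences play the role of valid text, and $\nu$ is a small background of arbitrary strings. Throughout, $c=10^{-6}/4$. We have not optimized this constant.

**Proposition 1** (Concentration of teacher feedback). *Fix a round satisfying (5), independently of $B$, and let $F_B$ be its feedback under $P_B$. Then*

$$
\mathbb E_B\big\|F_B-\mathbb E_BF_B\big\|_{L^2(\omega)}^2\le 20\,\eta^{-2}\,V^{-2c\beta L}. \tag{7}
$$

Three regimes explain the bound. At high noise, the posterior is spread over many listed sequences. At low noise, the background explains the query better than any listed sequence. Between them, one listed sequence can dominate, but its identity changes when $\xi$ is redrawn. Appendix B proves an inequality for softmax under Gaussian noise that handles the last two regimes together, for every generator output.

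> **Finding 1: Fresh noise can hide a language at every noise level.** The exact teacher determines the listed sequences, but its averaged feedback is exponentially close to a function that does not depend on them.

### 3.2. From uninformative feedback to dropped modes

**Theorem 1** (Exponential barrier). *For every procedure with $n$ rounds, tolerance $\tau$, and fresh fraction $\beta$, there is a choice of valid answers under $P_B$ for which*

$$
\mathbb E\,Q\big(\{B_1,\dots,B_N\}\big)\le 2V^{-L/2}+\frac{5\sqrt n}{\eta\tau}\,V^{-c\beta L}. \tag{8}
$$

*The same bound holds under Gaussian gradient errors.*

The target gives this set mass at least $1-\eta$. For fixed $\beta$ and $\eta$, any cost $V^{o(L)}$ therefore leaves total variation error at least $1-\eta-o(1)$ on some target. DI and DMD have $\beta=1$. The cap $\kappa^2\le0.875$ used by Jiang et al. (2026) corresponds to $\beta=1/8$.

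The exponential dependence on length does not require one-hot states.

**Corollary 1** (Arbitrary embeddings). *Embed tokens using any finite codebook with at least two distinct codewords. Suppose that the rows of $M$ lie in its convex hull and that $1-\kappa^2\ge\beta$ at all levels. Then Theorem 1 holds with $V$ replaced by $2$, for targets supported on sequences of two fixed tokens.*

This covers learned token embeddings. Taking the codebook $\{-1,1\}$ covers image generators with bounded pixels.

### 3.3. The exponent has the right order

Let $\operatorname{Cost}(\beta,L,V)$ be the infimum of the cost over procedures with fresh fraction $\beta$ that achieve $D_{\rm TV}(Q,P)\le1/4$ for every $P$ and all valid answers.

**Theorem 2** (Cost of fresh noise). *For all $L\ge1$, $V\ge2$, and $\beta\in(0,1]$,*

$$
\frac{V^{2c\beta L}}{6400}\;\le\;\operatorname{Cost}(\beta,L,V)\;\le\;(2+L\log V)^{C}\,V^{C\beta L}. \tag{9}
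$$

*The upper bound uses only the denoiser and keeps $1-\kappa^2\ge\beta$ at every level.*

Appendix C proves the upper bound by combining the method of Section 4.1 with rejection sampling.

> **Finding 2: Efficient worst-case distillation requires almost complete noise reuse.** As $L\log V\to\infty$, the cost is polynomial in $L\log V$ if and only if $\beta=O\big(\log(L\log V)/(L\log V)\big)$.

## 4. Methodology

We give two efficient methods. The first follows the denoiser and works with $\beta$ of order $1/H(P)$. The second follows only the teacher–student score difference. Both start from an arbitrary constant $M_0\in\mathcal C$ and output the law $Q$ of the positionwise argmax of $M_n$.

Fix $\varepsilon\in(0,1)$ and $\beta\le1/2$, and set

$$
T^2=32\log(4LV/\varepsilon),\qquad\kappa=\sqrt{1-\beta}.
$$

The seed consists of independent standard Gaussians $Z_0,\dots,Z_n$, with $U_0=Z_0$. In both methods, the feedback $F_k$ lies in $\mathcal C$ and depends only on $Z_0,\dots,Z_k$. We may assume the same of its approximation $\widehat F_k$, because conditional expectation and projection onto $\mathcal C$ do not increase its error. Write $\tau_{\rm fit}=\max_k\|\widehat F_k-F_k\|_{L^2}$.

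### 4.1. Denoiser feedback at the entropy scale

Let $\lambda_k=(\varepsilon^2/L)\kappa^{-2k}$ for $k\in\mathbb Z$, and let $n$ be the first index with $\lambda_n\ge T^2$. Let $\widehat m_k$ be a $\mathcal C$-valued estimate of $m_{\lambda_{k-1}}$. Iterate

$$
\begin{aligned}
Y_k&=\sqrt{\lambda_{k-1}}\,M_k+\kappa U_k+\sqrt\beta\,\xi,& F_k&=\mathbb E_\xi\,\widehat m_k(Y_k),\\
M_{k+1}&=(1-\beta)M_k+\beta\widehat F_k,& U_{k+1}&=\kappa U_k+\sqrt\beta\,Z_{k+1}.
\end{aligned} \tag{10}
$$

This is the score distillation sampling update of Poole et al. (2023), applied to NIP queries. We measure teacher error on noised data:

$$
\mathcal E^2=\sum_{k=0}^{n-1}(\lambda_{k+1}-\lambda_k)\,\|\widehat m_k-m_{\lambda_{k-1}}\|^2_{L^2(p_{\lambda_{k-1}})}.
$$

**Theorem 3** (Entropy-scale guarantee). *For every $P$, iteration (10) uses $n\le1+\beta^{-1}\log(LT^2/\varepsilon^2)$ rounds and satisfies*

$$
D_{\rm TV}(Q,P)\le\sqrt{3\beta H(P)}+\mathcal E+T\tau_{\rm fit}+2\varepsilon.
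$$

### 4.2. Distribution matching from a collapsed generator

Set

$$
\beta=\frac{\varepsilon^4}{T^8L^4},\qquad n=\Big\lceil\frac{T^2L}{\beta\varepsilon^2}\Big\rceil,\qquad\delta=\frac{2T}{n},\qquad\zeta=\frac{\varepsilon^2}{T^3L},\qquad\rho=\sqrt{1-1/n}.
$$

Let $t_0=0$ and $t_{k+1}=\rho(t_k+\delta)$. Round $k$ queries

$$
Y_k=\kappa t_kM_k+\kappa U_k+\sqrt\beta\,\xi
$$

at level $\kappa^2t_k^2$. Let $q_k$ be its density, and let $\widehat g_k$ estimate the score difference $g_k=\nabla\log q_k-\nabla\log p_{\kappa^2t_k^2}$. With softmax applied at each position, update

$$
\begin{aligned}
F_k&=\mathbb E_\xi\operatorname{softmax}\big(-\widehat g_k(Y_k)/\zeta\big),\\
M_{k+1}&=\frac{t_kM_k+\delta\widehat F_k}{t_k+\delta},\qquad U_{k+1}=\rho U_k+\sqrt{1-\rho^2}\,Z_{k+1}.
\end{aligned} \tag{11}
$$

Each query votes for the tokens with the largest teacher-minus-student score, and the generator moves toward the average vote. This is an entropy-regularized conditional-gradient step (Frank and Wolfe, 1956) on the per-query gradient in (3).

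**Theorem 4** (Global convergence). *Let $\bar e=n^{-1}\sum_{k<n}\mathbb E\|\widehat g_k(Y_k)-g_k(Y_k)\|$. For every $P$, iteration (11) uses $O(L^5\varepsilon^{-6}\log^5(4LV/\varepsilon))$ rounds and satisfies*

$$
D_{\rm TV}(Q,P)\le C\Big(\varepsilon+T\tau_{\rm fit}+\big(T\sqrt L\,\bar e\big)^{1/2}\Big).
$$

*If $\tau_{\rm fit}=0$, the same holds with $\rho=1$. In that case the generator is a deterministic function of the single source $U_0$.*

With the exact teacher and student scores, $\bar e=0$ and the rule in (11) has Lipschitz constant at most $2T\sqrt{2L}/\zeta$. Its cost is therefore polynomial. Theorems 1 and 4 give an exponential separation within one model, in which only the fresh fraction changes.

## 5. Discussion

An accurate teacher and an expressive student do not make score distillation efficient in the worst case. The deciding quantity is $\beta L\log V$. This gives a reason to tighten noise coupling as sequences grow longer. It also suggests a role for teacher-trajectory warmup: such supervision uses no fresh query noise, so it can supply information that capped queries cannot.

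The results have limits. The lower bound is asymptotic, and its constant is too small to predict behavior at current model sizes. It needs nonzero feedback error, although exponentially small random error suffices. Its hard language is an unstructured list, and access to teacher weights is outside the model. The upper bounds concern training in function space and do not bound the size of the network that fits each round. We report no experiments. Finding the exact exponent, and the largest $\beta$ at which a pure score-difference update is efficient, remain open.

**AI use statement** This manuscript, including its proofs, was written by an AI system.

## References

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

A. Aghapour, E. Bayraktar, and Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.

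D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. A. Carrillo, K. Craig, and F. S. Patacchini. A blob method for diffusion. arXiv:1709.09195, 2017.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

P. Cordero-Encinar, O. D. Akyildiz, and A. B. Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. arXiv:2502.09306, 2025.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

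W. Guo, M. Tao, and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. arXiv:2407.16936, 2024.

H. Jiang, Y. Chen, R. Chen, Y. Luo, G. Cheng, W. Luo, and T. Hu. Understanding and enabling score distillation in continuous diffusion language models. Preprint, 2026.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

X. Kong, R. Brekelmans, and G. Ver Steeg. Information-theoretic diffusion. arXiv:2302.03792, 2023.

P. Le Van Kiem, D. Shariatian, U. Simsekli, and A. Durmus. Distribution matching distillation for continuous diffusion language models. arXiv:2609.40235, 2026.

C. Lee et al. Flow map language models: One-step language modeling via continuous denoising. arXiv:2602.16813, 2026.

A. Lukoianov et al. Score distillation via reparametrized DDIM. arXiv:2405.15891, 2024.

W. Luo, T. Hu, S. Zhang, J. Sun, Z. Li, and Z. Zhang. Diff-Instruct: A universal approach for transferring knowledge from pre-trained diffusion models. arXiv:2305.18455, 2023.

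B. Poole, A. Jain, J. T. Barron, and B. Mildenhall. DreamFusion: Text-to-3D using 2D diffusion. *ICLR*, 2023.

G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

O. Shamir. Distribution-specific hardness of learning neural networks. *Journal of Machine Learning Research*, 2018.

A. Stéphanovitch and E. Aamari. Convergence rates for generative drifting flows: Fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.

S. Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 2010.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

Y. Xu, W. Nie, and A. Vahdat. One-step diffusion models with f-divergence distribution matching. arXiv:2502.15681, 2025.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

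R. Yan, K. Wu, and K. Ma. Flow score distillation for diverse text-to-3D generation. arXiv:2405.10988, 2024.

R. Yan, Y. Chen, and X. Wang. Consistent flow distillation for text-to-3D generation. *ICLR*, 2025.

T. Yin et al. One-step diffusion with distribution matching distillation. *CVPR*, 2024.

M. Zhou, H. Zheng, Z. Wang, M. Yin, and H. Huang. Score identity distillation. arXiv:2404.04057, 2024.

## A. Related Work

### A.1. Guarantees and lower bounds for distillation

The query (2) is due to Jiang et al. (2026). They prove endpoint consistency for coupled queries, and Le Van Kiem et al. (2026) identify the zero-loss generators for independent queries. Neither result bounds the cost of training. Stéphanovitch and Aamari (2026) prove slow convergence of drifting flows at a fixed bandwidth. Theorem 1 allows all noise levels to be chosen adaptively. To our knowledge, it is the first superpolynomial lower bound for score distillation with this generality.

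The closest lower bounds concern sampling. Xun and Price (2026) use random codebooks to show that a sampler must search for a narrow informative window of noise levels. Wang and Zhang (2026) mix such codebooks with a product background, as in (6). Their bounds are polynomial and rely on an allowance for error in the teacher's scores. Here the teacher is exact, and averaging hides the codebook even inside the informative window.

The passage from concentrated feedback to an adaptive lower bound follows the statistical-query and noisy-gradient arguments of Kearns (1998), Shamir (2018), and Abbe and Sandon (2020). Sensitivity of a Gibbs measure to resampled noise is known as disorder chaos (Chatterjee, 2014). The new ingredient is the uniform estimate in Proposition 1.

### A.2. Noise reuse and annealing

Yan et al. (2024, 2025) and Lukoianov et al. (2024) relate score distillation with suitably chosen noise to diffusion sampling. Iteration (10) uses that idea. Its analysis adapts the information-theoretic discretization argument of Reeves and Pfister (2025); see also Aghapour et al. (2026).

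Theorem 4 is related to annealed Langevin guarantees without isoperimetry (Guo et al., 2024; Cordero-Encinar et al., 2025). Tracking unsmoothed entropy along a smoothed flow also appears in blob methods (Carrillo et al., 2017). Our argument uses the categorical constraint directly: the ideal velocity is a posterior mean, so it is a feasible competitor in the conditional-gradient step.

## B. Proof of the Exponential Barrier

We use three standard inequalities (Bakry et al., 2014; Boucheron et al., 2013). Let $\gamma=\mathcal N(0,1)$.

1. **Gaussian log-Sobolev inequality.** If $\mu=r\gamma$ is a probability law with $r$ smooth and positive, then $D_{\rm KL}(\mu\|\gamma)\le\frac12\mathbb E_\mu[((\log r)')^2]$.
2. **Strong log-concavity.** If $\log r$ is also concave, then $\mathbb E_\mu e^{t(Z-\mathbb E_\mu Z)}\le e^{t^2/2}$ for every real $t$.
3. **Efron–Stein inequality.** If $F$ is a Hilbert-valued function of independent variables and $F^{(j)}$ does not depend on variable $j$, then $\mathbb E\|F-\mathbb EF\|^2\le\sum_j\mathbb E\|F-F^{(j)}\|^2$.

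In this appendix, $s=10^{-6}\beta=4c\beta$ and $h_0=\beta\lambda_*$.

### B.1. Softmax under fresh noise

**Lemma 1.** *Let $f(z)=(1+e^{-w-\sqrt hz})^{-1}$, where $w\in\mathbb R$ and $h>0$. Put $p=\mathbb E_\gamma f$ and $u=\log(1/p)$. Then*

$$
\big(\mathbb E_\gamma\sqrt f\big)^2\le p\exp\left\{-\frac h4\Big(\frac{u}{2+h+2u}\Big)^2\right\}.
$$

*Proof.* Let $\mu=f\gamma/p$ and $y=\mathbb E_\mu(1-f)$. Gaussian integration by parts gives $\mathbb E_\mu Z=\sqrt h\,y$. Since $\log f$ is concave, Cauchy–Schwarz and inequality 2 give

$$
\frac{(\mathbb E_\gamma\sqrt f)^2}{p}\le\mathbb E_\gamma e^{tZ}\;\mathbb E_\mu e^{-tZ}\le e^{t^2-t\sqrt h\,y}.
$$

At $t=\sqrt h\,y/2$, the right side is $e^{-hy^2/4}$.

It remains to bound $y$ from below. Inequality 1 gives

$$
u-\mathbb E_\mu\log(1/f)\le\tfrac h2\,\mathbb E_\mu(1-f)^2\le hy/2.
$$

Split $\log(1/f)=f\log(1/f)+(1-f)\log(1/f)$. The first part is at most $1-f$, so its $\mu$-mean is at most $y$. For the second, Jensen's inequality under the probability law $(1-f)\mu/y$ gives

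$$
\mathbb E_\mu[(1-f)\log(1/f)]\le y\log\frac{1-p}{py}\le yu+\frac{1-p}{e}\le yu+\frac u2.
$$

Thus $u\le hy/2+y+yu+u/2$, which rearranges to $y\ge u/(2+h+2u)$. ∎

**Lemma 2.** *For every $z\in\mathbb R^V$ and $h\ge h_0$, the vector $f=\operatorname{softmax}(z+\sqrt h\,\xi)$ satisfies*

$$
\sum_{v=1}^V\big(\mathbb E f_v^{1/2-s}\big)^2\le V^{s/2}.
$$

*Proof.* Write $\sqrt h\,\xi=\sqrt{h_0}\,\xi'+\sqrt{h-h_0}\,\xi''$ with independent standard Gaussians. Then

$$
f_v=\big(1+e^{-W_v-\sqrt{h_0}\,\xi'_v}\big)^{-1}
$$

for a variable $W_v$ independent of $\xi'_v$. Define $p_v=\mathbb E[f_v\mid W_v]$ and $b_v=\mathbb E[\sqrt{f_v}\mid W_v]^2$. Jensen's inequality gives

$$
b_v\le p_v,\qquad\big(\mathbb Ef_v^{1/2-s}\big)^2\le\mathbb E\,b_v^{1-2s}.
$$

If $p_v\ge V^{-1/8}$, then $b_v^{1-2s}\le p_vV^{s/4}$.

Otherwise, $u=\log(1/p_v)>\frac18\log V$. Hence $2/u<23.1$ and $h_0/u\le1/2$, so $u/(2+h_0+2u)\ge1/26$. Lemma 1 yields

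$$
b_v\le p_ve^{-h_0/2704}=p_vV^{-\beta/43264}\le p_vV^{-20s}.
$$

The weighted arithmetic–geometric mean inequality then gives

$$
b_v^{1-2s}\le p_v^{1-2s}(V^{-5})^{2s}\le p_v+2sV^{-5}.
$$

In both cases, $b_v^{1-2s}\le p_vV^{s/4}+2sV^{-5}$. Since $\sum_v\mathbb Ep_v=1$, the required sum is at most

$$
V^{s/4}+2sV^{-4}\le V^{s/4}\big(1+\tfrac s4\log V\big)\le V^{s/2}.\qquad∎
$$

### B.2. The influence of one sequence

Define the likelihood ratio against the background by

$$
\ell_Y(x)=\frac{e^{\sqrt\lambda\,Y\cdot x}}{\mathbb E_{X\sim\nu}e^{\sqrt\lambda\,Y\cdot X}}=\prod_{i=1}^LV\operatorname{softmax}(\sqrt\lambda\,Y_i)_{x_i},
$$

where the subscript $x_i$ selects the token at position $i$.

**Lemma 3.** *In a round satisfying (5), the function $J(\omega,x)=\mathbb E_\xi\log(1+\ell_Y(x)/N)$ obeys*

$$
N\,\mathbb E_\omega\mathbb E_{x\sim\nu}J(\omega,x)^2\le5V^{-sL/2}.
$$

*Proof.* Condition on $(\lambda,\kappa)$.

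Suppose first that $\lambda\le\lambda_*$. The vector $Z=\kappa U+\sqrt{1-\kappa^2}\,\xi$ is standard Gaussian. Let $\bar x=\mathbb E_\nu X$. Jensen's inequality in the denominator of $\ell_Y$, together with $M\in[0,1]^{L\times V}$, gives the pointwise bound

$$
\ell_Y(x)\le\exp\big\{\lambda L+\sqrt\lambda\,Z\cdot(x-\bar x)\big\}.
$$

This requires no independence between $M$ and $Z$. Since $\|x-\bar x\|^2\le L$, we obtain $\mathbb E\ell_Y(x)^2\le e^{4\lambda L}\le V^{L/4}$. Using $\log(1+r)\le r$,

$$
N\,\mathbb EJ^2\le N^{-1}V^{L/4}\le V^{-L/4}.
$$

Now suppose that $\lambda>\lambda_*$, and fix $\omega$. Each row of $\sqrt\lambda\,Y$ is a fixed vector plus independent Gaussian noise of variance $\lambda(1-\kappa^2)\ge h_0$. Put $a=1/2-s$ and use $\log(1+r)\le r^a/a$. The expectations over $\xi$ and $x$ factor across positions, so Lemma 2 gives

$$
N\,\mathbb E_xJ^2\le a^{-2}N^{2s}\,\mathbb E_x\big(\mathbb E_\xi\ell_Y(x)^a\big)^2\le a^{-2}N^{2s}\big(V^{-2s}V^{s/2}\big)^L.
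$$

The claim follows from $N\le2V^{L/2}$ and $a^{-2}2^{2s}\le5$. ∎

*Proof of Proposition 1.* Let $P^{(j)}=P_B-(1-\eta)N^{-1}\delta_{B_j}$. Define its posterior, unnormalized noisy density, and feedback $F^{(j)}$ by the same formulas as before. These do not depend on $B_j$.

The background ensures $\int\ell_Y\,dP^{(j)}\ge\eta$. Restoring $B_j$ therefore multiplies the noisy density by $1+r$, where

$$
0\le r\le\frac{\ell_Y(B_j)}{\eta N}.
$$

It changes the posterior by at most $r/(1+r)\le\log(1+r)$ in total variation. By concavity of the logarithm, the two replies are at distance at most

$$
2\log(1+r)\le\frac2\eta\log\big(1+\ell_Y(B_j)/N\big).
$$

Since $\Phi$ is $1$-Lipschitz, $\|F_B(\omega)-F^{(j)}(\omega)\|\le2J(\omega,B_j)/\eta$. The Efron–Stein inequality and Lemma 3 bound the variance by $20\eta^{-2}V^{-sL/2}$, which is (7). ∎

### B.3. Adaptive procedures

*Proof of Theorem 1.* Condition on any internal randomness of the procedure, and let $\sigma^2$ be the right side of (7). Form a reference run that answers each round with $\overline F=\mathbb E_BF_B$. Its rounds and its output $Q_0$ do not depend on $B$. Hence

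$$
\mathbb E\,Q_0(\{B_1,\dots,B_N\})\le N/V^L\le2V^{-L/2}.
$$

By Proposition 1 and Markov's inequality, all $n$ reference answers are valid except with probability at most $n\sigma^2/\tau^2$. Use these answers when they are all valid, and exact answers otherwise. The bound $\min(1,r)\le\sqrt r$ gives (8).

For Gaussian gradient errors, let the reference run receive $\mathbb E_\omega\overline F+\tau G$. Its transcript is again independent of $B$. By the KL chain rule, its divergence from the transcript under $P_B$ is

$$
\frac1{2\tau^2}\sum_{k=1}^n\mathbb E_{\rm ref}\big\|\mathbb E_\omega(F_{B,k}-\overline F_k)\big\|^2.
$$

Proposition 1 applies after each reference history, so the average over $B$ is at most $n\sigma^2/(2\tau^2)$. Pinsker's inequality gives (8). ∎

*Proof of Corollary 1.* Choose codewords $a_1,a_2$ at the maximum distance $D$, and construct (6) on $\{a_1,a_2\}^L$. Every point $M_i$ of the hull is within distance $D$ of both, so

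$$
\alpha_i=\langle M_i-a_2,\ a_1-a_2\rangle/D^2\in[0,1].
$$

Let $e=(a_1-a_2)/D$. The background posterior log-odds at position $i$ equal

$$
\lambda D^2(\alpha_i-\tfrac12)+\sqrt\lambda\,D\,\big\langle\kappa U_i+\sqrt{1-\kappa^2}\,\xi_i,\ e\big\rangle.
$$

These are the log-odds of a binary one-hot query with output $(\alpha_i,1-\alpha_i)$ at level $\lambda D^2/2$. They determine $\ell_Y$, so Lemma 3 holds with $V=2$. The proofs of Proposition 1 and Theorem 1 are unchanged. ∎

## C. Proof of the Matching Upper Bound

Let $\operatorname{mmse}(\lambda)=\mathbb E\|X-m_\lambda(\sqrt\lambda X+Z)\|^2$, which is nonincreasing. We use the I–MMSE identity (Guo et al., 2005) and its pointwise form (Verdú, 2010; Kong et al., 2023). For $\Gamma>0$ and $x\in\mathcal X$,

$$
\frac12\int_0^\Gamma\operatorname{mmse}(\lambda)\,d\lambda=I(X;\sqrt\Gamma X+Z)\le H(P), \tag{12}
$$

$$
\frac12\int_0^\Gamma\mathbb E\|x-m_\lambda(\sqrt\lambda\,x+Z)\|^2\,d\lambda=D_{\rm KL}\big(\mathcal N(\sqrt\Gamma x,I)\,\|\,p_\Gamma\big). \tag{13}
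$$

### C.1. From noisy states to decoded tokens

**Lemma 4.** *Suppose $U$ is standard Gaussian, possibly dependent on $M$, and $\lambda\ge T^2$. Then*

$$
D_{\rm TV}\big(\operatorname{Law}(\arg\max M),P\big)\le D_{\rm TV}\big(\operatorname{Law}(\sqrt\lambda M+U),p_\lambda\big)+\varepsilon.
$$

*Proof.* Maximally couple $\sqrt\lambda M+U$ with $\sqrt\lambda X+Z$, and extend the coupling to $(M,U)$ and $(X,Z)$. Except with probability $4LVe^{-\lambda/32}\le\varepsilon$, every entry of $U$ and $Z$ has magnitude below $\sqrt\lambda/4$. If this holds and the coupled states agree, then $\|M-X\|_\infty<1/2$. Thus $\arg\max M=X$. ∎

### C.2. Proof of Theorem 3

Put $\Theta_k=\lambda_kM_k+\sqrt{\lambda_k}\,U_k$ and $\Delta_k=\lambda_{k+1}-\lambda_k$. Iteration (10) becomes

$$
\Theta_{k+1}=\Theta_k+\Delta_k\widehat F_k+\sqrt{\Delta_k}\,Z_{k+1}.
$$

Moreover, $F_k=\phi_k(\Theta_k)$, where $\phi_k(\theta)=\mathbb E_\xi\,\widehat m_k(\kappa\theta/\sqrt{\lambda_k}+\sqrt\beta\,\xi)$.

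We compare three laws of $(\Theta_0,\dots,\Theta_n)$:

- $\widehat{\mathbb Q}$ is the actual law.
- $\mathbb Q$ has the same initial law and uses the drift $\phi_k(\Theta_k)$.
- $\mathbb P$ is the law of $(\lambda_kX+W_{\lambda_k})_{k=0}^n$, where $W$ is a Brownian motion independent of $X$.

Since $Z_{k+1}$ is independent of $\widehat F_k$ and the past, the chain rule gives

$$
D_{\rm KL}(\widehat{\mathbb Q}\|\mathbb Q)\le\lambda_n\tau_{\rm fit}^2/2.
$$

As $\lambda_n\le2T^2$, Pinsker's inequality yields

$$
D_{\rm TV}(\widehat{\mathbb Q},\mathbb Q)\le T\tau_{\rm fit}. \tag{14}
$$

Next, use $D_{\rm KL}(\mathbb P\|\mathbb Q)=\mathbb E_XD_{\rm KL}(\mathbb P(\cdot\mid X)\|\mathbb Q)-I(X;\Theta_0,\dots,\Theta_n)$. Under $\mathbb P$, the last state is sufficient for $X$. The chain rule and (12) therefore give

$$
D_{\rm KL}(\mathbb P\|\mathbb Q)=\frac{\lambda_0}2\mathbb E\|X-M_0\|^2+\frac12\sum_{k<n}\Delta_k\mathbb E\|X-\phi_k(\Theta_k)\|^2-\frac12\int_0^{\lambda_n}\operatorname{mmse}(\lambda)\,d\lambda.
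$$

The first term is at most $\lambda_0L=\varepsilon^2$. Under $\mathbb P$, the argument of $\widehat m_k$ is a Gaussian observation of $X$ at level $\lambda_{k-1}$. Jensen's inequality and orthogonality of conditional expectation give

$$
\mathbb E\|X-\phi_k(\Theta_k)\|^2\le\operatorname{mmse}(\lambda_{k-1})+\|\widehat m_k-m_{\lambda_{k-1}}\|^2_{L^2(p_{\lambda_{k-1}})}.
$$

Because $\Delta_k=\kappa^{-4}(\lambda_{k-1}-\lambda_{k-2})$, monotonicity gives

$$
\Delta_k\operatorname{mmse}(\lambda_{k-1})\le\kappa^{-4}\int_{\lambda_{k-2}}^{\lambda_{k-1}}\operatorname{mmse}(\lambda)\,d\lambda.
$$

Sum over $k$, apply (12), and use $\kappa^{-4}-1\le6\beta$ for $\beta\le1/2$. This gives

$$
D_{\rm KL}(\mathbb P\|\mathbb Q)\le\varepsilon^2+6\beta H(P)+\mathcal E^2/2. \tag{15}
$$

Pinsker's inequality, (14), and Lemma 4 prove the error bound. The bound on $n$ follows from $\kappa^{-2}\ge e^\beta$. ∎

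### C.3. Proof of Theorem 2

**Lower bound.** Take $\eta=1/4$. A successful procedure gives the list mass at least $1/2$. If $V^L\ge64$, then (8) implies $1/4\le20\sqrt n\,\tau^{-1}V^{-c\beta L}$, which is the claimed bound. If $V^L<64$, the claim follows from $n/\tau^2\ge1$.

**A proposal that covers the target.** We first construct a generator $\widehat X(\omega)\in\mathcal X$ whose law $G$ satisfies

$$
\sum_x\min\{P(x),AG(x)\}\ge0.97,\qquad A\le e^{C(1+\beta L\log V)}. \tag{16}
$$

The procedure knows both $G$ and $A$. If $\beta>1/2$, take $G=\nu$ and $A=V^L$.

Otherwise, run (10) with the exact denoiser, $\varepsilon=0.01$, and fresh fraction $\max\{\beta,(2+L\log V)^{-1}\}$. This takes polynomially many rounds. By (15),

$$
D_{\rm KL}(\mathbb P\|\mathbb Q)\le D:=7+6\beta L\log V.
$$

The positive part of $\log(d\mathbb P/d\mathbb Q)$ has $\mathbb P$-mean at most $D+1$. With $A=e^{100(D+1)}$, Markov's inequality gives $\mathbb P(E)\le A\mathbb Q(E)+0.01$ for every event $E$.

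Require $T\tau_{\rm fit}\le0.01/A$, and set $\widehat X=\arg\max\Theta_n$. Under $\mathbb P$, this equals $X$ with probability at least $0.99$. By (14), $P(E)\le AG(E)+0.03$ for every $E\subseteq\mathcal X$. Taking $E=\{P>AG\}$ proves (16).

**Estimating probabilities.** Let $\Gamma=4\log(300V^{2L})$. Use one more round with $M=\widehat X$, $\kappa=0$, an independent level $\lambda$ uniform on $[0,\Gamma]$, and the rule

$$
\tfrac\Gamma2\|\widehat X-m_\lambda(Y)\|^2.
$$

Its Lipschitz constant is at most $2L\Gamma$. The conditional mean of its feedback given $\widehat X=x$ is the quantity in (13), which we call $a(x)$. Tolerance $0.01/(2L\Gamma A)$ thus provides an estimate $\widehat a$ with $\mathbb E_G|\widehat a-a|\le0.01/A$.

By (13), $e^{-a(x)}=\exp\mathbb E\log\Sigma_x$, where

$$
\Sigma_x=\sum_{x'}P(x')\exp\Big\{\sqrt\Gamma\,Z\cdot(x'-x)-\tfrac\Gamma2\|x'-x\|^2\Big\}.
$$

Distinct sequences have squared distance at least $2$. Jensen's inequality and subadditivity of the square root give

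$$
P(x)\le e^{-a(x)}\le\big(\mathbb E\sqrt{\Sigma_x}\big)^2\le\big(\sqrt{P(x)}+V^Le^{-\Gamma/4}\big)^2\le P(x)+0.01V^{-L}. \tag{17}
$$

**Correcting the proposal.** Let $w(x)=\min\{e^{-\widehat a(x)},AG(x)\}$, with $w(x)=0$ when $G(x)=0$. The function $t\mapsto\min\{e^{-t},AG(x)\}$ is $AG(x)$-Lipschitz. Combining this with (16) and (17),

$$
\|w-P\|_1\le0.01+0.01+0.03.
$$

Draw from $G$ until a draw $x$ is accepted, with acceptance probability $w(x)/(AG(x))$. The resulting law $Q=w/\|w\|_1$ satisfies $D_{\rm TV}(Q,P)\le0.05$.

The number of rounds is polynomial in $L\log V$, and the inverse tolerance is at most $A$ times such a polynomial. This proves (9). ∎

## D. Proof of Global Convergence

We prove Theorem 4. Let $S_k=t_kM_k+U_k$. Then

$$
Y_k=\kappa S_k+\sqrt\beta\,\xi,\qquad S_{k+1}=\rho(S_k+\delta\widehat F_k)+\sqrt{1-\rho^2}\,Z_{k+1}.
$$

Each $U_k$ is standard Gaussian and each $M_k$ lies in $\mathcal C$. Also $t_k\le2T$, and $t_n\ge n\delta\rho^n\ge T$.

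Let $\Psi(\theta)=\log\mathbb E_Pe^{\theta\cdot X}$, and let $\mathsf h$ denote differential entropy. We track the divergence of the state before fresh corruption:

$$
\mathcal D(S,t):=D_{\rm KL}(\operatorname{Law}(S)\|p_{t^2})=-\mathsf h(S)+\mathbb E\big[\tfrac12\|S\|^2-\Psi(tS)\big]+\tfrac12t^2L+\tfrac{LV}2\log(2\pi). \tag{18}
$$

Initially, $\mathcal D(S_0,0)=0$. The estimates below show inductively that this divergence, and hence the entropy, stays finite.

### D.1. One exact update

Fix a round and drop its index. Define

$$
w(y)=\operatorname{softmax}(-\widehat g(y)/\zeta),\qquad v(z)=\mathbb E_\xi\,w(\kappa z+\sqrt\beta\,\xi),\qquad S'=S+\delta v(S).
$$

The field $v$ is smooth, with $\nabla v=\kappa\beta^{-1/2}\,\mathbb E_\xi[w\,\xi^\top]$. Bessel's inequality gives $\|\nabla v\|_F^2\le L/\beta$. Our parameters satisfy $\delta\sqrt{L/\beta}\le1/2$, so $z\mapsto z+\delta v(z)$ is a diffeomorphism.

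For $\|K\|_{\rm op}\le1/2$, the power series of the logarithm gives $\log\det(I+K)\ge\operatorname{tr}K-\|K\|_F^2$. Consequently,

$$
\mathsf h(S')\ge\mathsf h(S)+\delta\,\mathbb E\operatorname{div}v(S)-\delta^2L/\beta.
$$

Put $m=\nabla\Psi(tS)\in\mathcal C$. Convexity of $\Psi$ and $m\cdot v\ge0$ give

$$
\Psi((t+\delta)S')\ge\Psi(tS)+\delta\,m\cdot(S+tv).
$$

Substituting both bounds into (18) yields

$$
\mathcal D(S',t+\delta)-\mathcal D(S,t)\le\delta\,\Xi+2\delta^2L/\beta, \tag{19}
$$

where

$$
\Xi=\mathbb E\big[S\cdot v-\operatorname{div}v-m\cdot(S+tv)\big]+tL.
$$

### D.2. Comparison with the posterior mean

Let $\bar m=\nabla\Psi(\kappa tY)$ be the exact denoiser at the query. For a bounded measurable field $\varphi$, write $\widetilde\varphi(z)=\mathbb E_\xi\varphi(\kappa z+\sqrt\beta\,\xi)$. Differentiating the Gaussian kernel and using $\nabla\log q(Y)=-\mathbb E[\xi\mid Y]/\sqrt\beta$ together with (1) gives

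$$
\begin{aligned}
\mathbb E\big[S\cdot\widetilde\varphi(S)-\operatorname{div}\widetilde\varphi(S)\big]
&=\kappa^{-1}\mathbb E\big[\varphi(Y)\cdot(Y-\xi/\sqrt\beta)\big]\\
&=\kappa^{-1}\mathbb E[\varphi\cdot g]+t\,\mathbb E[\varphi\cdot\bar m].
\end{aligned} \tag{20}
$$

First take $\varphi(y)=\nabla\Psi(\kappa ty)$. All sequences have squared norm $L$, so $\operatorname{tr}\nabla^2\Psi=L-\|\nabla\Psi\|^2$. Thus $\operatorname{div}\widetilde\varphi(S)=\kappa^2t\,\mathbb E_\xi(L-\|\bar m\|^2)$, and (20) becomes

$$
\kappa^{-1}\mathbb E[\bar m\cdot g]=\mathbb E[S\cdot\bar m]-tL+\beta t\,\big(L-\mathbb E\|\bar m\|^2\big).
$$

Next take $\varphi=w$ in (20). Combining the two identities gives

$$
\Xi=\kappa^{-1}\mathbb E[(w-\bar m)\cdot g]+\mathbb E[(S+tw)\cdot(\bar m-m)]+\beta t\,\big(L-\mathbb E\|\bar m\|^2\big). \tag{21}
$$

We bound the three terms in order.

The vector $w$ minimizes $z\cdot\widehat g-\zeta\sum_iH(z_i)$ over $z\in\mathcal C$. Since $\bar m\in\mathcal C$, we have $(w-\bar m)\cdot\widehat g\le\zeta L\log V$. The diameter of $\mathcal C$ is $\sqrt{2L}$, so the first term is at most

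$$
C\big(\zeta L\log V+\sqrt L\,\mathbb E\|\widehat g-g\|\big).
$$

For the second term, let $\|z\|_*=\sum_i\|z_i\|_\infty$. The Hessian of $\Psi$ is the covariance of a law on $\mathcal X$, so $|a^\top\nabla^2\Psi\,b|\le\|a\|_*\|b\|_*$. Since $\kappa tY-tS=t(-\beta S+\kappa\sqrt\beta\,\xi)$,

$$
|(S+tw)\cdot(\bar m-m)|\le t\,\|S+tw\|_*\big(\beta\|S\|_*+\sqrt\beta\,\|\xi\|_*\big).
$$

The maximum magnitude of $V$ standard Gaussians has second moment $O(\log V)$. Hence $\|S\|_*$, $\|tw\|_*$, and $\|\xi\|_*$ all have $L^2$ norm $O(TL)$. By Cauchy–Schwarz, the second term is at most $CT^3L^2\sqrt\beta$.

The third term is at most $2\beta TL$, which the preceding bound absorbs.

### D.3. Fitting errors and summation

Let $\widetilde S\sim p_{(t_k+\delta)^2}$ be independent of $Z_{k+1}$. Compare $(S',S_{k+1})$ with

$$
\big(\widetilde S,\ \rho\widetilde S+\sqrt{1-\rho^2}\,Z_{k+1}\big).
$$

The second coordinate of this pair has law $p_{t_{k+1}^2}$. Given $S'$, the actual transition is a mixture of the same Gaussian transition shifted by $\rho\delta(\widehat F_k-F_k)$. The chain rule, convexity of KL, and data processing give

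$$
\mathcal D(S_{k+1},t_{k+1})\le\mathcal D(S',t_k+\delta)+\tfrac12n\delta^2\tau_{\rm fit}^2. \tag{22}
$$

If $\rho=1$ and $\tau_{\rm fit}=0$, then $S_{k+1}=S'$ and (22) holds with equality.

Sum (19) and (22) over the rounds, using $n\delta=2T$:

$$
\mathcal D(S_n,t_n)\le C\Big(T\zeta L\log V+T^4L^2\sqrt\beta+\frac{T^2L}{n\beta}+T\sqrt L\,\bar e+T^2\tau_{\rm fit}^2\Big).
$$

The parameters in Section 4.2 make each of the first three terms in parentheses at most $\varepsilon^2$. Pinsker's inequality and Lemma 4, applied at level $t_n^2\ge T^2$, prove the error bound. Finally, $n=\lceil T^{10}L^5/\varepsilon^6\rceil$, as claimed. ∎
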